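# Distributionally Robust Optimization with Data Geometry and Label Noise: Minimax Rates and the Limits of Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) confuses hard sub-populations with noisy labels. Geometric Wasserstein DRO (GDRO) was proposed to separate them, aiming at an ideal uncertainty set whose members stay on the data manifold and preserve the labeling mechanism. We determine how well this ideal can be learned from one noisy label per point. On a $d$-dimensional manifold with Lipschitz conditional risks, the minimax excess risk is, up to logarithms,
$$n^{-\min\{1/2,\ 2/d,\ \gamma/(d+2)\}},$$
where $\gamma\in[1,\infty]$ indexes the divergence penalty. Hence label noise leaves the exponent unchanged exactly when $\gamma\ge\min\{1+d/2,\,2+4/d\}$. The entropy penalty of GDRO satisfies this condition in every dimension. The rate is attained by a linear flow of the losses along a tour of the data, with no bandwidth and no regression step. In contrast, for $d\ge3$ and $\gamma>2$, no uncertainty set of sample weights built from the covariates attains it, and GDRO itself is inconsistent.

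## 1 Introduction

A robust learner should guard against a shift toward a hard sub-population. It should not guard against a shift toward the samples whose labels happened to be unlucky. Both kinds of sample have large losses, so conventional DRO gives extra weight to both [5, 6].

Liu, Wu, Li and Cui [1] proposed to tell them apart by geometry. In their GDRO, sample weights move only along a neighbor graph and are regularized by entropy. The stated goal is an uncertainty set containing only realistic distributions, which lie on the manifold and respect the prediction mechanism. Their theorems concern optimization, and their evidence about noise is empirical. A later study [2] found that GDRO still overweights noisy samples. This leaves the underlying questions open. How fast can one learn against the ideal uncertainty set? How much of the difficulty is due to noise? Would a better uncertainty set suffice?

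We answer all three. The minimax exponent is the smallest of a sampling term $1/2$, a geometric term $2/d$ and a noise term $\gamma/(d+2)$ (section 3.3). With entropy, the noise term disappears. A learner with one noisy label per point then has the same rate as an oracle that sees the exact conditional risk at every sample. The rate is parametric up to $d=4$, apart from a logarithm, although the conditional risk itself can only be estimated at rate $n^{-1/(d+2)}$.

The method keeps the uncertainty set and changes the losses (sections 3.1 and 3.2). This change of approach is necessary. For $d\ge3$ and $\gamma>1$, every uncertainty set of sample weights, designed in any way from the covariates, has worst-case excess risk at least of order $n^{-2/(d+2)}$ (section 3.4). All proofs are in the Appendix.

## 2 Preliminaries on Distributionally Robust Optimization

**Notations.** $M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary. Its geodesic distance is $d_M$, and $W_2$ is the associated Wasserstein distance. We observe $n\ge3$ i.i.d. pairs $(x_i,y_i)$. The covariate law $\mu$ is an arbitrary probability measure on $M$. A model $\theta\in\Theta$ has loss $\ell_\theta(x,y)\in[0,1]$ and conditional risk
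$$m_\theta(x)=\mathbb E[\ell_\theta(X,Y)\mid X=x].$$

**Assumption 2.1.** Every $m_\theta$ is $L$-Lipschitz on the support of $\mu$. For some $H_0\ge1$, the class $\{\ell_\theta\}$ has sup-norm metric entropy at most $H_0\varepsilon^{-d/2}$ for $0<\varepsilon\le1$.

The entropy condition holds for every Lipschitz parametrization by a bounded finite-dimensional set. Nothing further is assumed about the noise.

**Divergence penalties.** Let $D_f(\nu\|\mu)=\int f(d\nu/d\mu)\,d\mu$, with value $+\infty$ unless $\nu\ll\mu$. Fix $\beta\in(0,1)$. We specify $f$ through its convex conjugate
$$
F(t)=\begin{cases}
t_+/\beta,&\gamma=1,\\
\beta\big[(1+\tfrac{t}{\gamma\beta})_+^{\gamma}-1\big],&1<\gamma<\infty,\\
\beta(e^{t/\beta}-1),&\gamma=\infty.
\end{cases}
$$
These are the Cressie–Read penalties and their endpoints. The case $\gamma=1$ is the worst-case sub-population (CVaR) constraint $d\nu/d\mu\le1/\beta$. The case $\gamma=2$ is $\beta\chi^2$, and $\gamma=\infty$ is $\beta\,\mathrm{KL}$. In all cases $F$ is convex and nondecreasing, $F(0)=0$, and $F(t)\ge t$.

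**The ideal geometric risk.** For $\rho>0$, define
$$
R(\theta)=\sup_{\nu:\,W_2(\nu,\mu)\le\rho}\Big\{\int m_\theta\,d\nu-D_f(\nu\|\mu)\Big\}.\tag{1}
$$
The adversary moves covariates along $M$, and labels continue to follow the true mechanism. For $\gamma=\infty$, (1) is the noise-free population counterpart of the GDRO objective [1, Equation 3], with the graph distance replaced by the distance it is designed to approximate. The excess risk of $\hat\theta$ is $R(\hat\theta)-\inf_\theta R(\theta)$.

Throughout, we write
$$
\alpha=\min\Big\{\frac12,\frac2d\Big\},\qquad
\alpha_\gamma=\min\Big\{\alpha,\frac{\gamma}{d+2}\Big\},\qquad
\gamma^*=\alpha(d+2)\le3 .
$$
We put $\Lambda_n=\log n$ if $d=4$ and $\Lambda_n=1$ otherwise. Constants $c,C>0$ depend only on $M,L,H_0,\beta,\rho,\gamma$.

## 3 Proposed Method

We first construct the calibration flow and the objective built from it. We then state the minimax theorems and compare the method with conventional DRO.

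### 3.1 Data Tour and Calibration Flow

**The tour.** Let $r_0$ be the Euclidean diameter of the sample and let $r_j=2^{-j}r_0$. Start with a cycle $S_0$ consisting of one sample point. At stage $j\ge1$, extend $S_{j-1}$ to a maximal set $S_j$ of sample points with pairwise Euclidean distances greater than $r_j$. Insert each new point directly after a nearest point of $S_{j-1}$. At the end, insert repeated covariates directly after their copies.

Relabel the sample in this cyclic order, with indices in $\mathbb Z_n$. The tour does not use the labels.

**Definition 3.1** (Calibration Flow). *Let $\ell_i=\ell_\theta(x_i,y_i)$, $z\in\mathbb C$ and $k=1+|z|^2$. For each sign, solve*
$$
\frac{dw_i^\pm}{dt}=k\,(w^\pm_{i\pm1}-w^\pm_i)+z\,\ell_i\,w^\pm_{i\pm1},\qquad w_i^\pm(0)=1,\tag{2}
$$
*and set $\hat w_i(z)=\frac12\big(w_i^+(1)+w_i^-(1)\big)$.*

Ordinary exponential weights solve $\dot w_i=z\ell_iw_i$, so each noisy loss multiplies itself. In (2), a loss multiplies the weight of a neighbor. With $b(t)=1+zt/k$, expanding the matrix exponential gives
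$$
w_i^\pm(1)=\sum_{r\ge0}\frac{e^{-k}k^r}{r!}\,P_i^\pm(r),\qquad P_i^\pm(r)=\prod_{s=0}^{r-1}b(\ell_{i\pm s}).\tag{3}
$$
For $r\le n$, the factors are independent given the covariates. If every factor equals $b(m)$, the sum is exactly $e^{zm}$. Thus $\hat w_i(z)$ targets $e^{zm_\theta(x_i)}$, rather than $\mathbb E[e^{z\ell_i}\mid x_i]$.

### 3.2 Optimization

**Entropy.** For $\gamma=\infty$, define the calibrated losses $\tilde\ell_i=\beta\log\hat w_i(1/\beta)$. By (3), they lie in $[0,1]$. The objective is
$$
\hat R(\theta)=\max_{p}\Big\{\sum_ip_i\tilde\ell_i-\beta\sum_ip_i\log(np_i):\ W_2\Big(\sum_ip_i\delta_{x_i},\frac1n\sum_i\delta_{x_i}\Big)\le\rho\Big\},\tag{4}
$$
where $p$ ranges over probability vectors. This is a concave maximization over $n\times n$ transport plans.

**Other penalties.** Let $\mathcal A$ be the set of triples $(\lambda,\phi,\psi)$ with $0\le\lambda\le\rho^{-2}$ and $\phi,\psi:M\to[0,1]$ such that
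$$
\phi(x')=\min_x\{\psi(x)+\lambda d_M^2(x,x')\},\qquad
\psi(x)=\max_{x'}\{\phi(x')-\lambda d_M^2(x,x')\}.
$$
Lemma A.1 gives the dual form
$$
R(\theta)=\inf_{\mathcal A}\Big\{\lambda\rho^2+\int\big[\psi+F(m_\theta-\phi)\big]d\mu\Big\}.\tag{5}
$$
For finite $\gamma$, multiply $F$ by a smooth cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$. Its Fourier series gives $F(t)=\sum_{j\in\mathbb Z}a_je^{z_jt}$ on $[-1,1]$, with $z_j=\mathrm ij$. Run the flow at these imaginary values of $z$, and set
$$
\hat R(\theta)=\inf_{\mathcal A}\Big\{\lambda\rho^2+\frac1n\sum_i\Big[\psi(x_i)+\operatorname{Re}\sum_ja_je^{-z_j\phi(x_i)}\hat w_i(z_j)\Big]\Big\}.\tag{6}
$$
For entropy, $F$ is already a sum of two exponentials, with $z=0$ and $z=1/\beta$. Then (6) equals (4) by Lemma A.1.

In all cases, let $\hat\theta$ minimize $\hat R$ to within $1/n$.

### 3.3 Theoretical Properties

**Theorem 3.1** (Upper Bound). *Under Assumption 2.1, for every $d\ge1$ and $\gamma\in[1,\infty]$,*
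$$
\mathbb E\sup_\theta|\hat R(\theta)-R(\theta)|\le C\,n^{-\alpha_\gamma}(\log n)^{\mathbb I(d=4)+\mathbb I(\gamma=\gamma^*)}.
$$
*The same bound holds for the expected excess risk of $\hat\theta$. An oracle that observes the values $m_\theta(x_i)$ attains $C\Lambda_nn^{-\alpha}$ for every $\gamma$.*

**Remark** (Unknown Manifold). Objective (4) uses only distances between sample points. When the sample is an $\varepsilon$-cover of $M$ and $\varepsilon$ is small, Arias-Castro and Chau [8] estimate all these distances with relative error $O(\varepsilon^2)$. Substituting their estimates gives a feasible set between the balls of squared radii $\rho^2(1\pm C\varepsilon^2)$. The value of (4) is concave and nondecreasing in $\rho^2$ and lies in $[0,1]$, so it changes by $O(\varepsilon^2)$. If $\mu$ has a density bounded below, we may take $\varepsilon\asymp(\log n/n)^{1/d}$ with probability $1-1/n$. In that case, not knowing $M$ costs at most a logarithm.

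**Theorem 3.2** (Minimax Lower Bound). *Let $M$ be the flat torus $\mathbb R^d/\mathbb Z^d$. Fix $\gamma\in[1,\infty]$, $\beta\le1/8$, $\rho\le1/10$ and $L\ge L_0(d,\rho)$. For large $n$ and every learner, there is an instance of Assumption 2.1 with two models on which the expected excess risk is at least*
$$c\,n^{-\alpha_\gamma}(\log n)^{-C}.$$
*If $\gamma\ge\gamma^*$, the losses can be chosen independent of $y$, so the bound also applies to the oracle.*

Together, the theorems show that label noise leaves the minimax exponent unchanged if and only if $\gamma\ge\gamma^*$.

Table 1: Exponents for three standard penalties. Larger is better.

| | CVaR | $\chi^2$ | Entropy |
|---|---|---|---|
| Minimax with noisy labels | $\frac1{d+2}$ | $\min\{\frac12,\frac2{d+2}\}$ | $\min\{\frac12,\frac2d\}$ |
| Equal to the oracle's exponent | never | $d\le2$ | always |

### 3.4 Connections with Conventional DRO Methods

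A *reweighting rule* selects a minimizer of $\Phi\big((\ell_\theta(x_i,y_i))_{i\le n}\big)$, where
$$
\Phi(v)=\sup_{p\in U}\{\langle p,v\rangle-\Omega(p)\}
$$
is finite and the vectors in $U$ sum to one. The set $U$ and the penalty $\Omega$ may depend arbitrarily on the covariates, $M$ and $\mu$.

This class includes $f$-DRO, support-restricted Wasserstein DRO and GDRO on any covariate graph. It also includes Lipschitz or Dirichlet-energy constraints on the weights, and any of these methods applied after local averaging of the losses.

**Theorem 3.3** (Limits of Reweighting). *Let $d\ge3$, $\gamma>1$ and $L\ge1$. For large $n$, every reweighting rule has expected excess risk at least $c\,n^{-2/(d+2)}$ on some instance of Assumption 2.1 with two models.*

For $d\ge3$ and $\gamma>2$, we have $\alpha_\gamma>2/(d+2)$. Every reweighting rule is then polynomially suboptimal. For the original GDRO objective, the failure is stronger.

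**Proposition 3.4** (Inconsistency of GDRO). *Consider [1, Equation 3] with $\beta\le1/2$ and radii $\epsilon_n\ge\epsilon_0>0$. Suppose its covariate graph has unit weights and a matching with at least $an$ edges, for a fixed $a>0$. There is a fixed pair of models for which its excess risk, measured by (1) with $\gamma=\infty$, equals $\frac a8\min\{\frac12,\sqrt{\epsilon_0}\}$ with probability tending to one.*

A kNN graph of distinct points with a fixed number of neighbors has bounded degree and no isolated vertex, so it has such a matching.

## 4 Related Work

The over-pessimism of DRO and its sensitivity to outliers are studied in [5, 6]. Bitrate-constrained DRO [7] limits the adversary's capacity. Geometry-Calibrated DRO [2] subtracts a graph variation of the losses and is the closest method to ours in spirit. Its correction depends on the losses, so Theorem 3.3 does not cover it. Its error-ratio bound concerns the inner optimization.

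The closest statistical work is marginal DRO, which also preserves the labeling mechanism but has no transport constraint. Duchi, Hashimoto and Namkoong [3] bound the worst sub-population risk by the optimum of a more conservative $L^p$ objective plus $O(n^{-(p-1)/(d+1)})$. They also show that dependence on dimension is unavoidable. Li, Mittal, Namkoong and Xia [4] debias the CVaR objective and obtain root-$n$ inference under conditions that include regression error of roughly $n^{-1/3}$. Lipschitz regression generally cannot provide that accuracy for $d\ge2$. Taking $\rho\ge\operatorname{diam}M$ makes Theorems 3.1 and 3.3 statements about penalized marginal DRO.

Several of our tools are established.

- Products of neighboring responses estimate quadratic functionals in [9].
- Formula (3) adapts the Poisson estimator of an exponential [10], and the tour follows the cover-tree construction [11].
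- Fourier approximation and moment matching for nonsmooth functionals come from [12].
- The threshold at dimension four parallels the theory of smooth integral functionals [13].
- The exponent $2/d$ and the use of semiconcave potentials are known for empirical transport costs [14, 15].
- Lemma A.1 is a variant of standard Wasserstein DRO duality [16].

To our knowledge, the minimax rate for (1), its noise threshold, the flow with its frequency-dependent error bound, and the lower bound for all reweighting rules are new.

## 5 Conclusion

Data geometry can remove the effect of label noise on the minimax exponent of robust learning, exactly when the penalty satisfies $\gamma\ge\gamma^*$. With entropy, this holds in every dimension. In dimension three and above, attaining that exponent takes more than a geometric constraint on the weights. Multiplying the losses of neighboring samples is enough.

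## References

[1] J. Liu, J. Wu, B. Li, P. Cui. Distributionally robust optimization with data geometry. NeurIPS, 2022.

[2] J. Liu, J. Wu, T. Wang, H. Zou, B. Li, P. Cui. Geometry-calibrated DRO: Combating over-pessimism with free energy implications. arXiv:2311.05054.

[3] J. Duchi, T. Hashimoto, H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982.

[4] M. Li, D. Mittal, H. Namkoong, S. Xia. Evaluating model performance under worst-case subpopulations. arXiv:2407.01316.

[5] W. Hu, G. Niu, I. Sato, M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? ICML, 2018.

[6] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. DORO: Distributional and outlier robust optimization. ICML, 2021.

[7] A. Setlur et al. Bitrate-constrained DRO: Beyond worst case robustness to unknown group shifts. arXiv:2302.02931.

[8] E. Arias-Castro, P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

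[9] L. Devroye, L. Györfi, G. Lugosi, H. Walk. A nearest neighbor estimate of the residual variance. Electron. J. Stat., 2018.

[10] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.

[11] A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. ICML, 2006.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[13] L. Birgé, P. Massart. Estimation of integral functionals of a density. Ann. Statist., 1995.

[14] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.

[15] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. Ann. Appl. Probab., 2024.

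[16] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. Math. Oper. Res., 2019.

[17] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[18] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. Siberian Math. J., 1976.

## A Appendix

### A.1 Derivations of the Optimization

For a law $\sigma$ of $(x,t)$ on $Z=M\times[0,1]$, let
$$
V(\sigma)=\sup\Big\{\int t\,d\nu-D_f(\nu\|\sigma):\ W_2(\nu_X,\sigma_X)\le\rho\Big\}.
$$
The law of $(X,m_\theta(X))$ gives (1). The empirical law of $(x_i,\tilde\ell_i)$ gives (4).

**Lemma A.1.** $V(\sigma)=\inf_{\mathcal A}\big\{\lambda\rho^2+\int[\psi(x)+F(t-\phi(x))]\,d\sigma\big\}$.

*Proof.* Use the variational formula $D_f(\nu\|\sigma)=\sup_{g\in C(Z)}\{\int g\,d\nu-\int F(g)\,d\sigma\}$ with $g=t-\phi$. It gives
$$
V(\sigma)=\sup_\pi\inf_{\lambda\ge0,\ \phi\in C(Z)}\Big\{\lambda\rho^2+\int[\phi(x',t')-\lambda d_M^2(x,x')]\,d\pi+\int F(t-\phi)\,d\sigma\Big\},
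$$
where $\pi$ ranges over laws on $Z^2$ with first marginal $\sigma$. This set is convex and weakly compact. The expression is continuous and affine in $\pi$, and continuous and convex in $(\lambda,\phi)$. Sion's theorem therefore exchanges the supremum and infimum.

Maximizing over $\pi$ turns the middle term into $\int\psi\,d\sigma$, where
$$\psi(x)=\max_{x',t'}\{\phi(x',t')-\lambda d_M^2(x,x')\}\ge\phi(x,t).$$
The objective becomes
$$
\lambda\rho^2+\int(\psi-\phi)\,d\sigma+\int[\phi+F(t-\phi)]\,d\sigma .
$$
It is at least $\lambda\rho^2$, while $\lambda=0$ and $\phi=\psi=1$ give at most $1$. So we may assume $\lambda\le\rho^{-2}$.

Clipping both potentials to $[0,1]$ preserves the inequality $\phi(x',t')\le\psi(x)+\lambda d_M^2(x,x')$ and does not increase $\psi-\phi$. Nor does it increase the last integrand, because $u\mapsto u+F(t-u)$ is convex and minimized at $t\in[0,1]$.

Finally, raise $\phi$ to $\min_x\{\psi(x)+\lambda d_M^2(x,\cdot)\}$, and then lower $\psi$ to $\max_{x'}\{\phi(x')-\lambda d_M^2(\cdot,x')\}$. The objective does not increase, and the resulting triple lies in $\mathcal A$. $\square$

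We record three consequences.

First, by the Fenchel–Young inequality, the expression in (5) bounds $R(\theta)$ from above for any $\lambda\ge0$ and any potentials with $\phi(x')\le\psi(x)+\lambda d_M^2(x,x')$ on the support of $\mu$. We call this weak duality.

Second, if the support has diameter at most $\rho$, then
$$
R(\theta)=\min_{\eta\in[0,1]}\Big\{\eta+\int F(m_\theta-\eta)\,d\mu\Big\}.\tag{7}
$$
Constant potentials give one inequality. For the other, let $\eta$ be the maximum of $\phi$ on the support. There, $\psi\ge\eta-\lambda\rho^2$ and $F(m_\theta-\phi)\ge F(m_\theta-\eta)$.

Third, the functions $d_M^2(x,\cdot)$ are uniformly Lipschitz and uniformly semiconcave in a finite atlas [17, Chapter 10]. The same therefore holds for $\phi$ and $-\psi$ over $\mathcal A$. Uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube have sup-norm entropy $O(\varepsilon^{-d/2})$ [18]. Hence the potentials in $\mathcal A$ are $C$-Lipschitz and have entropy at most $C\varepsilon^{-d/2}$.

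### A.2 Proof of Theorem 3.1

We use Dudley's bound in the following form. Let $1\le N\le n$ and $H\ge1$. Take at most $N$ independent variables $Z_i$, and a class of functions bounded by one with sup-norm entropy at most $H\varepsilon^{-d/2}$. Then
$$
\mathbb E\sup_g\Big|\sum_i\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big|
\le C\inf_{0\le\delta\le1}\Big\{N\delta+\sqrt{NH}\int_\delta^1\varepsilon^{-d/4}d\varepsilon\Big\}
\le C\Lambda_nN(H/N)^\alpha.\tag{8}
$$
The last step takes $\delta=\min\{1,(H/N)^\alpha\}$.

**Lemma A.2** (Windows of the Tour). *Let $1\le r\le n$, and let $\Delta_i$ be the geodesic diameter of $\{x_i,\dots,x_{i+r-1}\}$. For every sample and every $\omega\ge1$,*
$$
\frac1n\sum_i\min\{1,\omega\Delta_i\}^2\le C(r\omega^d/n)^\alpha .
$$

*Proof.* The points of $S_j$ cut the tour into $|S_j|\le Cr_j^{-d}$ arcs, each starting at a point of $S_j$. Following the chain of insertions shows that every point is within Euclidean distance $\sum_{l\ge j}r_l=2r_j$ of the start of its arc. At most $r|S_j|$ windows meet more than one arc. Euclidean and geodesic distances on $M$ are comparable, so
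$$\#\{i:\Delta_i>t\}\le Crt^{-d}\quad\text{for all }t>0.$$
With $a=r\omega^d/n$, the average in the lemma is thus at most $\int_0^12t\min\{1,Cat^{-d}\}\,dt$. For $d\ge4$, this is $O(a^{2/d})$. For $d\le3$, the inequality $\min\{1,u\}\le\sqrt u$ gives $O(a^{1/2})$. $\square$

The next lemma is the main estimate. Its dependence on $|z|$ produces the threshold $\gamma^*$.

**Lemma A.3** (Error of the Flow). *Uniformly over $0\le\operatorname{Re}z\le1/\beta$,*
$$
\mathbb E\sup_{\theta,\,\mathcal A}\Big|\frac1n\sum_ie^{-z\phi(x_i)}\big(\hat w_i(z)-e^{zm_\theta(x_i)}\big)\Big|
\le C\Lambda_n\min\Big\{1,\frac{(1+|z|)^{d+2}}n\Big\}^{\alpha}.
$$

*Proof.* Condition on the covariates. Write
$$\omega=\sqrt k,\qquad m_i=m_\theta(x_i),\qquad g_i=e^{-z\phi(x_i)},\qquad \bar b=1+\frac{1+1/\beta}{k}.$$
Then $|g_i|\le1$. For $t\in[0,1]$, we have $|b(t)|^2\le1+(2/\beta+1)/k\le\bar b^2$. By (3), $|\hat w_i(z)|\le e^{1+1/\beta}$, so the left side is always at most $C$.

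We claim that, for every $r\ge1$,
$$
\mathbb E\sup\Big|\frac1n\sum_ig_i\Big(\frac{P_i^+(r)+P_i^-(r)}2-b(m_i)^r\Big)\Big|
\le C\Lambda_n\bar b^{\,r}(1+r/k)^2\Big(\frac{r\omega^d}n\Big)^\alpha.\tag{9}
$$
For $r>n$, the trivial bound $2\bar b^{\,r}$ suffices. Assume $r\le n$.

*Bias.* Independence gives $\mathbb EP_i^\pm(r)=\prod_{s<r}b(m_{i\pm s})$. Consider
$$
Q(t_0,\dots,t_{r-1})=\prod_{s<r}b(t_s)-\frac1r\sum_{s<r}b(t_s)^r .
$$
Both $Q$ and its gradient vanish on the diagonal. Suppose $|t_s-t_0|\le\delta$ for all $s$. The second derivative of $Q$ along the segment from $(t_0,\dots,t_0)$ is then at most $2\bar b^{\,r}(r|z|\delta/k)^2$ in modulus. Also $|Q|\le2\bar b^{\,r}$. Taking $\delta=L\Delta_i$ yields
$$
|Q(m_i,\dots,m_{i+r-1})|\le C\bar b^{\,r}(1+r/k)^2\min\{1,\omega\Delta_i\}^2,
$$
and likewise for backward windows.

Put $u_i=b(m_i)^r$. After removing the terms involving $Q$, the bias is
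$$
\frac1{2rn}\sum_{s<r}\sum_ig_i(u_{i+s}+u_{i-s}-2u_i)
=-\frac1{2rn}\sum_{s<r}\sum_i(g_{i+s}-g_i)(u_{i+s}-u_i),
$$
by summation by parts on $\mathbb Z_n$. This identity is the reason for running the flow in both directions. Since $\phi$ and $m_\theta$ are Lipschitz,
$$
|g_{i+s}-g_i|\le C\min\{1,\omega\Delta_i\},\qquad
|u_{i+s}-u_i|\le C\bar b^{\,r}(1+r/k)\min\{1,\omega\Delta_i\}.
$$
Lemma A.2 now bounds the entire bias by the right side of (9), uniformly in $\theta$ and $\phi$.

*Fluctuation.* Cut $\mathbb Z_n$ into $\lfloor n/r\rfloor$ arcs with lengths in $[r,2r)$. Color each index by its position within its arc. There are at most $2r$ colors, each with at most $n/r$ indices. For a fixed sign, windows of one color are disjoint and hence independent.

The functions $g_iP_i^\pm(r)/\bar b^{\,r}$ are bounded by one. If $\phi$ and $\ell_\theta$ each change by $\varepsilon$ in sup norm, these functions change by at most $\omega(1+r/k)\varepsilon$. Apply (8) to each color, with $N=n/r$ and $H=C(\omega(1+r/k))^{d/2}$. Since $d\alpha/2\le1$, the fluctuation is at most
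$$
C\Lambda_n\bar b^{\,r}(1+r/k)\,(r\omega^{d/2}/n)^\alpha .
$$
This proves (9).

*Averaging.* Let $r$ be Poisson with mean $k$. Then $\mathbb E\,b(m_i)^r=e^{zm_i}$, and $r=0$ contributes no error. Because $k\ge1$,
$$
\mathbb E\big[\bar b^{\,r}(1+r/k)^2(r/k)^\alpha\big]\le\mathbb E\,e^{(4+1/\beta)r/k}\le C .
$$
Averaging (9) gives $C\Lambda_n(\omega^{d+2}/n)^\alpha$. Finally, $\omega\le1+|z|$. $\square$

*Proof of Theorem 3.1.* Let $R_n$ be (5) with $\mu$ replaced by the empirical covariate law. The functions $\psi+F(m_\theta-\phi)$ are bounded and have entropy $O(\varepsilon^{-d/2})$. By (8),
$$
\mathbb E\sup_\theta|R_n(\theta)-R(\theta)|\le C\Lambda_nn^{-\alpha}.
$$
This proves the oracle claim. For entropy, Lemma A.3 at $z=1/\beta$ gives the same bound for $\hat R-R_n$.

For finite $\gamma$, $F$ is a constant plus a multiple of $(t-t_0)_+^\gamma$. The Fourier transform of $t_+^\gamma e^{-t}$ is $\Gamma(\gamma+1)(1+\mathrm i\xi)^{-\gamma-1}$. Translation and multiplication by a smooth compactly supported function preserve this decay, so $|a_j|\le C(1+|j|)^{-\gamma-1}$. Lemma A.3 gives
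$$
\mathbb E\sup_\theta|\hat R-R_n|\le C\Lambda_n\Big(n^{-\alpha}\sum_{1\le j\le n^{1/(d+2)}}j^{\gamma^*-\gamma-1}+\sum_{j>n^{1/(d+2)}}j^{-\gamma-1}\Big).
$$
The bracket is $O(n^{-\alpha})$ if $\gamma>\gamma^*$, $O(n^{-\alpha}\log n)$ if $\gamma=\gamma^*$, and $O(n^{-\gamma/(d+2)})$ if $\gamma<\gamma^*$. The excess risk is at most $2\sup_\theta|\hat R-R|+1/n$. $\square$

### A.3 Proof of Theorem 3.2

We reduce learning to testing. Fix one loss function and two priors on data distributions whose induced sample laws have total variation distance at most $1/2$. Suppose that, with probability tending to one, the model's risk $R$ is at least $v_0+\delta$ under one prior and at most $v_0-\delta$ under the other. Add a second model with constant loss $v_0$. Choosing between the models is a test between the priors, so every learner has expected excess risk at least $(1/4-o(1))\delta$ on some instance.

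The priors come from the following standard moment-matching fact.

**Lemma A.4.** *For fixed $q\ge1$ and every integer $J\ge1$, there are laws $\Pi_0,\Pi_1$ on $[-1,1]$ with the same first $J$ moments and $\int u_+^q\,d(\Pi_1-\Pi_0)\ge c_qJ^{-C_q}$.*

*Proof.* By the Hahn–Banach and Riesz theorems, the largest gap is twice the uniform error $\varepsilon$ of the best degree-$J$ approximation $P$ to $u_+^q$. We have $\|P\|_\infty\le2$. With $j=\lfloor q\rfloor+1$, Markov's inequality gives $\|P^{(j)}\|_\infty\le2J^{2j}$.

For $\delta\le1/j$, the $j$-th difference at the nodes $(1-j)\delta,\dots,0,\delta$ gives
$$\delta^q\le2^j\varepsilon+2J^{2j}\delta^j.$$
Take $\delta=\min\{1/j,(4J^{2j})^{-1/(j-q)}\}$. $\square$

Below, $J=\lceil\log n\rceil$, so that $n^CC^J/J!\to0$ for every fixed $C$. Three cases cover all $(d,\gamma)$.

**Case 1: sampling ($\gamma\ge\gamma^*$, $d\le4$).** Take two points at distance $\rho$, with deterministic losses $0,1$ and masses $1-p,p$. By (7), the risk $R(p)$ is concave, $R(1)=1$ and $R(p)\le pF(1)$. With $p_0=1/(2F(1))$, its slope on $[0,p_0]$ is therefore at least $1/2$.

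For small $c$, the sample laws at $p_0$ and $p_0-c/\sqrt n$ have total variation distance at most $1/2$. This gives a lower bound of order $n^{-1/2}$.

**Case 2: geometry ($\gamma\ge\gamma^*$, $d\ge5$).** Here $\gamma>2$.

*Construction.* Let $v=ae_1$, with $a>0$ fixed below. Take a grid $\mathcal G$ in the ball $B(0,a/200)$, symmetric about zero, with $N\in[n,2^dn]$ points and spacing $4h\asymp an^{-1/d}$. Define
$$
\mathcal G_1=\{g\pm he_2:g\in\mathcal G\},\qquad\mathcal G_2=\mathcal G_1+v .
$$
For $u\in[-1,1]^{\mathcal G}$, define a law $\mu_u$ and three functions by the following table, in which $x=g\pm he_2$.

| Point | $-v$ | $x\in\mathcal G_1$ | $x+v\in\mathcal G_2$ | $2v$ |
|---|---|---|---|---|
| $\mu_u$ | $\frac25$ | $\frac{1\pm u_g}{10N}$ | $\frac1{10N}$ | $\frac15$ |
| $s^*$ | $\frac12$ | $1$ | $1$ | $2$ |
| $\phi$ | $0$ | $\lVert x+v\rVert^2$ | $3a^2+2v\cdot x$ | $5a^2$ |
| $\psi$ | $0$ | $2a^2+2v\cdot x$ | $5a^2-\lVert x-v\rVert^2$ | $5a^2$ |

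Transport $\mu_u$ to $s^*\mu_u$ by a plan $\pi_u$ with three shipments:

1. Send mass from $-v$ to $\mathcal G_1$, distributed as $\mu_u$ there.
2. Send each pair in $\mathcal G_1$ to its translate in $\mathcal G_2$. Only the excess mass $|u_g|/(10N)$ changes sides within the pair.
3. Send all the mass of $\mathcal G_2$ to $2v$.

Choose the scale $a$ so that $\pi_0$ costs exactly $\rho^2$. Then $a\asymp\rho$ and $3a^2/5\le\rho^2$. In particular $a\le0.13$, so all distances in the configuration are Euclidean.

Use the deterministic loss
$$m=\tfrac14+\phi+f'(s^*).$$
Here $f'(s)=\gamma\beta(s^{1/(\gamma-1)}-1)$, or $\beta\log s$ for entropy. Thus $|f'(s^*)|\le2\beta\le1/4$, and $m\in[0,1]$. The function $m$ is $O(1/\rho)$-Lipschitz and does not depend on $u$.

*Computing the risk.* Consider the slack $S(x,x')=\|x-x'\|^2+\psi(x)-\phi(x')$. It vanishes on $\{-v\}\times(\{-v\}\cup\mathcal G_1)$ and on $(\mathcal G_2\cup\{2v\})\times\{2v\}$. For $x,x'\in\mathcal G_1$,
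$$S(x,x'+v)=\|x-x'\|^2.$$
On the other eleven pairs of columns, $S\ge a^2/2$. Indeed, at $x=0$ the table gives $\phi=a^2(0,1,3,5)$ and $\psi=a^2(0,2,4,5)$, so these slacks are at least $a^2$. Offsets of norm at most $a/100$ change them by less than $a^2/2$.

Put $\bar u=N^{-1}\sum_g|u_g|$ and
$$V_0=\tfrac14+\rho^2+\int[\psi+F(f'(s^*))]\,d\mu_u.$$
The value $V_0$ does not depend on $u$. We claim that, whenever $|N^{-1}\sum_gu_g\,(g\cdot e_2)|\le h$,
$$
R=V_0-\tfrac25h^2\bar u+O(h^4).\tag{10}
$$

For the upper bound, let $\chi(g\pm he_2)=\mp2h^2\operatorname{sign}(u_g)$. Add $\chi$ to $\psi$ on $\mathcal G_1$, add its translate to $\phi$ on $\mathcal G_2$, and add $1/4$ to both potentials everywhere. Distinct points of $\mathcal G_1$ are at least $2h$ apart, so all slacks remain nonnegative for large $n$.

The first change contributes $\int_{\mathcal G_1}\chi\,d\mu_u=-\frac25h^2\bar u$. The second contributes $O(h^4)$, since $F(-\chi)=-\chi+O(h^4)$ and $\chi$ sums to zero on each pair. Weak duality with $\lambda=1$ gives the upper bound.

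For the lower bound, the cost of $\pi_u$ is
$$
\rho^2+\frac{2h}{5N}\sum_gu_g\,(g\cdot e_2)+\frac25h^2\bar u=\rho^2+O(h^2).
$$
Rescale its first shipment by a factor $1+O(h^2)$ so that the cost is exactly $\rho^2$, leaving the remaining mass at $-v$. The resulting plan $\pi$ has second marginal $s\mu_u$, with $\|s-s^*\|_\infty=O(h^2)$. Moreover, $\int S\,d\pi=\frac25h^2\bar u$. Hence
$$
\int\phi s\,d\mu_u=\rho^2+\int\psi\,d\mu_u-\tfrac25h^2\bar u,
\qquad
f'(s^*)s-f(s)=F(f'(s^*))+O(h^4).
$$
Substituting these into $\int(ms-f(s))\,d\mu_u$ proves (10).

*The priors.* Draw the $u_g$ independently from $\Pi_0$ or $\Pi_1$, using Lemma A.4 with $q=1$. The average in the condition for (10) has mean zero and standard deviation $O(N^{-1/2})=o(h)$. So that condition holds with probability tending to one. Since $|u|=2u_+-u$ and $\bar u$ concentrates at rate $N^{-1/2}$, the risks are separated by $ch^2(\log n)^{-C}$.

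The pair to which each observation belongs has a law independent of $u$. Given these assignments, the likelihood of the signs at pair $g$ is a polynomial in $u_g$ whose degree is the number of observations there. The two sample laws therefore agree unless some pair is observed more than $J$ times. That event has probability at most $N/(J+1)!\to0$. Since $h^2\asymp n^{-2/d}$, this case is proved.

**Case 3: noise ($\gamma<\gamma^*$).** Here $\gamma<\min\{3,1+d/2\}$. Write $F(t)=c_0+c_1(t-t_0)_+^\gamma$, where $c_1>0$ and $t_0\in[-3/8,0]$. Let $F'$ denote the right derivative.

*Construction.* Set $h=n^{-1/(d+2)}$. Take an $h$-separated set $\mathcal G\subset B(0,\rho/4)$ with $N\asymp h^{-d}$ points, together with $o_0=-\rho e_1/2$ and $o_1=\rho e_1/2$. The loss is $y\in\{0,1\}$. Its conditional mean is $0$ at $o_0$, $1$ at $o_1$, and $1/4+hu_g$ at $g\in\mathcal G$. This function is $O(1/\rho)$-Lipschitz. Draw the $u_g$ independently from $\Pi_0$ or $\Pi_1$, using Lemma A.4 with $q=\gamma$.

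Put $\eta^*=1/4-t_0$ and $s=F'(1-\eta^*)>1$. Under both priors, spread mass $\tau=\min\{1/s,1-1/s\}$ uniformly on $\mathcal G$. Give $o_1$ the mass
$$
p=\frac1s\Big(1-\tau\int F'(t_0+hu)\,d\Pi_1\Big)\in[0,1/s],
$$
and give $o_0$ the remaining mass.

*Separation.* For $j\in\{0,1\}$, let
$$
G_j(\eta)=\eta+(1-p-\tau)F(-\eta)+pF(1-\eta)+\tau\int F(\tfrac14+hu-\eta)\,d\Pi_j .
$$
The choice of $p$ makes zero a subgradient of $G_1$ at $\eta^*$. Therefore
$$
\min_{[0,1]}G_1-\min_{[0,1]}G_0\ge G_1(\eta^*)-G_0(\eta^*)
=\tau c_1h^\gamma\int u_+^\gamma\,d(\Pi_1-\Pi_0)\ge ch^\gamma(\log n)^{-C}.
$$
By (7), $|R-\min G_j|$ is at most $Ch$ times the $W_1$ distance between $\Pi_j$ and the empirical law of the $u_g$. This is $O_P(hN^{-1/2})=O_P(h^{1+d/2})$. It is negligible because $\gamma<1+d/2$.

*Indistinguishability.* The covariate law is the same under both priors. By Chernoff's bound, with probability tending to one every $g$ is observed at most $Ch^{-2}$ times.

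Suppose $g$ is observed $K\le Ch^{-2}$ times. Relative to $\mathrm{Bernoulli}(1/4)^{\otimes K}$, its labels have density $\prod_{l\le K}(1+hu_g\xi_l)$, where $\xi_l=\frac{16}3(y_l-\frac14)$. Products of the $\xi_l$ over distinct subsets are orthogonal, and $\mathbb E\xi_l^2=16/3$. The squared $L^2$ distance between the two mixture densities is thus at most
$$
4\sum_{r>J}\binom Kr\Big(\frac{16h^2}3\Big)^r\le4\sum_{r>J}\frac{C^r}{r!}.
$$
This decays faster than every power of $n$. Summing the resulting total variation bounds over $\mathcal G$ completes the proof. $\square$

### A.4 Proof of Theorem 3.3

The idea is that pure noise can be written as a Lipschitz signal plus a symmetric remainder. With probability at least one half, a convex objective scores the noise at least as high as that signal.

Set $h=n^{-1/(d+2)}$. Let $\mu$ be uniform on an $h$-separated set of $N\asymp h^{-d}$ points with diameter at most $\rho$. Let $Y=1/2+\xi$, where $\xi$ is independent of $X$ and has density $2\cos^2(\pi t)$ on $[-1/2,1/2]$. The first model $\theta_0$ has loss $y$, so $R(\theta_0)=1/2$.

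Condition on covariates for which every atom is observed at most $Ch^{-2}$ times. This event has probability tending to one.

**Decomposing the noise.** Let $p_K$ be the joint noise density at an atom observed $K$ times. Put $\delta=ch$, with $c\le1/2$ small. The square root of the one-dimensional density has a weak derivative of $L^2(\mathbb R)$ norm $\pi$. By subadditivity of squared Hellinger distance, the translates $p_K(\cdot\pm\delta\mathbf 1)$ have total variation distance at most $2\pi\delta\sqrt K\le1/2$.

Their pointwise minimum is even and has mass at least $1/2$. Rescale it to a function $q_K$ of mass $1/4$. Then $q_K(\cdot\pm\delta\mathbf 1)\le p_K/2$, so
$$
p_K=q_K(\cdot-\delta\mathbf 1)+q_K(\cdot+\delta\mathbf 1)+r_K,
$$
where $r_K$ is nonnegative, even and of mass $1/2$.

Apply this independently at every atom. The label vector can then be represented as
$$
y=v^\sigma+Z,\qquad v^\sigma_i=\tfrac12+\delta\sigma(x_i).
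$$
The values of $\sigma$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. At unobserved atoms, we draw them from the same law. Given $\sigma$, the vector $Z$ is symmetric.

Convexity gives $\Phi(v^\sigma)\le\max_\pm\Phi(v^\sigma\pm Z)$. Thus $\Phi(y)\ge\Phi(v^\sigma)$ with probability at least $1/2$, given $\sigma$. For an independent copy $\sigma'$, exchangeability gives $\Phi(v^\sigma)\ge\Phi(v^{\sigma'})$ with probability at least $1/2$. Therefore
$$
\mathbb P\big(\Phi(y)\ge\Phi(v^{\sigma'})\big)\ge\tfrac14 .
$$

**The competing model.** Give $\theta_1$ the deterministic loss $\frac12+\delta\sigma'(x)-c'\delta^2$, which is $1$-Lipschitz on the support. Since the weights sum to one, its score is $\Phi(v^{\sigma'})-c'\delta^2$. The rule therefore strictly prefers $\theta_1$ with probability at least $1/4-o(1)$.

For $\gamma>1$, there is $C_f$ such that $f(s)\le C_f(s-1)^2$ near $1$. Let $\bar\sigma'=\int\sigma'\,d\mu$, and test (1) with the density $s=1+\delta(\sigma'-\bar\sigma')/(2C_f)$. The transport constraint holds automatically, and
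$$
R(\theta_1)\ge\frac12+\delta\bar\sigma'+\frac{\delta^2}{4C_f}\operatorname{Var}_\mu(\sigma')-c'\delta^2 .
$$
The variance tends to $1/2$. Also $\bar\sigma'=O_P(h^{d/2})=o_P(\delta)$, because $d\ge3$. With $c'=1/(20C_f)$, we obtain $R(\theta_1)\ge\frac12+c'\delta^2$ with probability tending to one.

The excess risk averaged over $\sigma'$ is at least $(1/4-o(1))c'\delta^2$. Some fixed $\sigma'$ attains this bound, and $\delta^2\asymp n^{-2/(d+2)}$. $\square$

### A.5 Proof of Proposition 3.4

Put $t=\min\{1/2,\sqrt{\epsilon_0}\}$. Let the first model have independent $\mathrm{Bernoulli}(1/2)$ losses, and let the second have constant loss $1/2+at/8$. Their ideal risks are $1/2$ and $1/2+at/8$.

On each matched edge whose two Bernoulli losses differ, move mass $t/n$ at constant rate toward the larger loss. Both endpoint masses remain at least $1/(2n)$. In the action of [1, Equation 2], an edge contributes at most its squared flux divided by the interpolated mass, which is at most $2t^2/n$. There are at most $n/2$ matched edges, so the total action is at most $t^2\le\epsilon_n$.

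Each such edge increases the regularized objective by
$$
\frac{t-\beta[(1+t)\log(1+t)+(1-t)\log(1-t)]}n\ge\frac{t-2\beta t^2}n\ge\frac t{2n}.
$$
There are at least $(a/2-o_P(1))n$ such edges. After subtracting the common constant $\beta\log n$, GDRO scores the first model at least $1/2+at/4-o_P(1)$. It therefore selects the second with probability tending to one. $\square$

### A.6 Limitations

The results treat $\beta$ and $\rho$ as fixed, and the constant for entropy is exponential in $1/\beta$. The upper and lower bounds differ by logarithms. The hard instances have discrete covariate laws, so faster rates may be possible under smoothness assumptions on the density.

Our upper bounds use geodesic transport costs, and we do not claim the same rates for the dynamic graph distance of [1]. Theorem 3.3 does not cover uncertainty sets that depend on the labels.

The guarantees are statistical. The calibrated objective need not be convex in $\theta$. For finite $\gamma$, estimator (6) assumes that $M$ is known, and we do not claim an efficient algorithm for computing it.
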